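# Entropy robust counterparts approximate individual chance constraints within an optimal logarithmic factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear programs with finitely or countably many variables are studied when the coefficients of each constraint are independent, symmetric and bounded. The robust counterpart with entropy budget $\ln(1/\epsilon)$ is known to keep the violation probability of a constraint at most $\epsilon$. A converse is proved. For $\epsilon\le 1/2$, the robust constraint admits every solution whose worst-case violation probability is at most $\epsilon/\kappa(\epsilon)$, where $\kappa(\epsilon)=4(1+\sqrt{2\ln(1/\epsilon)})^2$. It is shown that no convex approximation and, unless P = NP, no polynomial-time algorithm improves the order of this factor. The proof rests on a reverse Chernoff inequality that does not depend on the number or sizes of the summands. The inequality is extended to sums of independent variables with summable bounds that each satisfy such an inequality, with a common constant. An application to dynamic resource allocation is given.

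## 1 Introduction

Countably infinite linear programs (CILPs) have variables and constraints indexed by the natural numbers, and they model planning over an unbounded horizon. Ghate [9] carried the robust optimization framework of Bertsimas and Sim [3] over to these problems. In that framework, the coefficients of each constraint are independent, symmetric about their nominal values, and confined to known intervals. Their distributions are otherwise unknown.

A planner in this setting wants the best solution that violates each constraint with probability at most $\epsilon$. Such solutions generally form a nonconvex set, and robust optimization substitutes a convex subset. The usual choices are the ball-box counterpart of Ben-Tal and Nemirovski [2], the budgeted counterpart of [3], and the Bernstein approximation of Nemirovski and Shapiro [13]. The last is the robust counterpart for an entropy uncertainty set; see [1, Chapter 4] and the survey [8]. Each comes with a guarantee that the solutions it accepts are safe. The price of robustness, however, depends on the opposite question: how safe can a rejected solution be?

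For CILPs, both guarantees must be independent of dimension. The Bertsimas and Sim bound is void for a row with infinitely many uncertain coefficients, and its replacement in [9] depends on the solution. Our goal is a two-sided guarantee that depends on $\epsilon$ alone. Let $\pi(x)$ be the worst-case probability that $x$ violates a given constraint. We prove that, for $0<\epsilon\le1/2$,

$$
\pi(x)\le\frac{\epsilon}{\kappa(\epsilon)}\ \Longrightarrow\ x\text{ satisfies the entropy robust constraint}\ \Longrightarrow\ \pi(x)\le\epsilon, \tag{1}
$$

where

$$
\kappa(\epsilon)\triangleq4\Big(1+\sqrt{2\ln(1/\epsilon)}\Big)^2 .
$$

The second implication is the known one. The first shows that only a factor $O(\log(1/\epsilon))$ is lost. We also prove that every convex approximation loses a factor $\Omega(\log(1/\epsilon))$ on some instance, and that doing better by any method is NP-hard. This determines, up to an absolute constant, how well individual chance constraints in this model can be approximated.

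The first implication is a lower bound on the tail of a weighted sum of random signs. The closest earlier bound for arbitrary weights is due to Montgomery-Smith [12]. It loses constant factors in both the threshold and the exponent. Hahn and Klass [10] treat identically distributed summands, and their lower bound is of the order of the square of their upper bound. Dyer, Füredi and McDiarmid [4] compare half-space probabilities with entropy to exponential order in the dimension. Precise prefactors for exponential bounds are available when the summands are individually small [7, 16]. Keller and Klein [11] bound, for arbitrary weights, the shift of the threshold needed to halve a tail probability. We are not aware of an earlier bound that matches the Chernoff bound at the same threshold, within a logarithmic factor, for all weights.

The difficulty is that the weights may occupy many different scales, so no local limit theorem is available. We use the classical exponential change of measure, but place the median, rather than the mean, at the threshold. The Efron–Stein inequality then forces enough mass to lie just beyond the threshold. The same argument shows that logarithmic tightness of the Chernoff bound passes from independent bounded summands to their sum, with a constant independent of their number.

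Section 2 gives the formulations, and Section 3 writes the robust problem as a CILP. Section 4 proves (1) and its extension to other distributions. Section 5 proves the matching lower bounds. Section 6 treats dynamic resource allocation.

## 2 Nominal, chance-constrained and robust formulations

We write $y_+\triangleq\max(y,0)$. The indicator of an event $A$ is $1_A$, cardinality is denoted by $\#$, and $l_1$ is the space of absolutely summable sequences. The indices $i$ and $j$ range over finite or countable sets.

### 2.1 Nominal and chance-constrained formulations

Let $\mathcal X\triangleq\{x:u_j\le x_j\le v_j\ \forall j\}$. The nominal problem is

$$
(P)\qquad \sup\Big\{\sum_jc_jx_j:\ \sum_ja_{ij}x_j\le b_i\ \ \forall i,\quad x\in\mathcal X\Big\}.
$$

The true coefficients are $a_{ij}+\hat a_{ij}\eta_{ij}$, where $\hat a_{ij}\ge0$. For each $i$, the variables $\eta_{ij}$ are independent, symmetric about zero, and take values in $[-1,1]$. As in conditions C1–C3 of [9], we assume for every $x\in\mathcal X$ that $\sum_jc_jx_j$ converges and that $\sum_j(|a_{ij}|+\hat a_{ij})|x_j|<\infty$ for all $i$.

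Row $i$ depends on $x$ through its weights and its nominal slack,

$$
w_i(x)\triangleq(\hat a_{ij}x_j)_j\in l_1,\qquad t_i(x)\triangleq b_i-\sum_ja_{ij}x_j .
$$

For $w\in l_1$ and real $t$, define

$$
\pi(w,t)\triangleq\sup P\Big(\sum_jw_j\eta_j>t\Big),
$$

where the supremum is over all independent symmetric $\eta_j$ with values in $[-1,1]$. Put $\pi_i(x)\triangleq\pi(w_i(x),t_i(x))$. Given tolerances $\epsilon_i\in(0,1/2]$, the chance-constrained problem is

$$
(CC)\qquad V_{CC}\big((\epsilon_i)_i\big)\triangleq\sup\Big\{\sum_jc_jx_j:\ \pi_i(x)\le\epsilon_i\ \ \forall i,\quad x\in\mathcal X\Big\}.
$$

### 2.2 Robust formulation

Neither the budgeted nor the ball-box counterpart satisfies (1). To see this, let $w$ consist of $n$ ones.

With a fixed budget $\Gamma$, the counterpart of [3, 9] accepts $t=\Gamma$. Yet the violation probability under random signs tends to $1/2$ as $n\to\infty$.

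The ball-box counterpart with its standard radius $\sqrt{2\ln(1/\epsilon)}$ rejects $t=n-1$ when $n=\lfloor2\ln(1/\epsilon)\rfloor$. A violation then requires every $\eta_j$ to be positive, so $\pi(w,t)\le2^{-n}\le2\epsilon^{1.38}$. This counterpart therefore loses a power of $\epsilon$.

We instead measure deviations by the convex function

$$
\phi(z)\triangleq\tfrac12\big[(1+z)\ln(1+z)+(1-z)\ln(1-z)\big],\qquad -1\le z\le1,
$$

for which $\phi(0)=0$ and $\phi(\pm1)=\ln2$. For $\Gamma>0$, the protection function is

$$
\beta(w,\Gamma)\triangleq\sup\Big\{\sum_jw_jz_j:\ |z_j|\le1\ \ \forall j,\quad\sum_j\phi(z_j)\le\Gamma\Big\}.
$$

Replacing $\phi(z)$ by $|z|$ would give the protection function of [3, 9]. With $\Gamma_i\triangleq\ln(1/\epsilon_i)$, the robust problem is

$$
(R)\qquad V_R\big((\epsilon_i)_i\big)\triangleq\sup\Big\{\sum_jc_jx_j:\ \beta(w_i(x),\Gamma_i)\le t_i(x)\ \ \forall i,\quad x\in\mathcal X\Big\}.
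$$

## 3 Reformulation as a CILP

The duality in this section is standard in finite dimensions [1, 13]. We include a proof to cover infinite rows. It uses the identity

$$
\max_{|z|\le1}\,\{sz-\phi(z)\}=\ln\cosh s,\qquad\text{attained at }z=\tanh s. \tag{2}
$$

**Lemma 3.1. Strong duality.** *For $w\in l_1$ and $\Gamma>0$,*

$$
\beta(w,\Gamma)=\min\Big\{\Gamma\theta+\sum_jp_j:\ \theta\ge0,\ \ p_j+\phi(z)\theta\ge zw_j\ \ \forall j,\ \forall z\in[-1,1]\Big\}.
$$

*Proof.* Taking $z=0$ shows that $p_j\ge0$. If $(z_j)$ and $(\theta,p)$ are feasible in their respective problems, then

$$
\sum_jw_jz_j\le\sum_j\big(p_j+\phi(z_j)\theta\big)\le\Gamma\theta+\sum_jp_j .
$$

We construct a pair for which equality holds. Let $n\le\infty$ be the number of nonzero $w_j$. If $n\ln2\le\Gamma$, take $z_j=\operatorname{sign}w_j$, $\theta=0$ and $p_j=|w_j|$.

Otherwise, consider $\sum_j\phi(\tanh\lambda w_j)$ for $\lambda\ge0$. This sum is continuous in $\lambda$, because $0\le\phi(\tanh s)\le|s|$ by (2). It starts at zero and tends to $n\ln2>\Gamma$. It therefore equals $\Gamma$ for some $\lambda>0$. Take $z_j=\tanh\lambda w_j$, $\theta=1/\lambda$ and $p_j=\theta\ln\cosh\lambda w_j$. Feasibility and equality follow from (2). ∎

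By continuity, it suffices to impose the constraints for rational $z$. This gives the following formulation.

**Theorem 3.2. CILP formulation.** *Problem $(R)$ is equivalent to maximizing $\sum_jc_jx_j$ over $x\in\mathcal X$, $\theta_i\ge0$ and $p_i\in l_1$, subject to*

$$
\sum_ja_{ij}x_j+\Gamma_i\theta_i+\sum_jp_{ij}\le b_i\qquad\forall i, \tag{3}
$$

$$
p_{ij}+\phi(z)\theta_i\ge z\,\hat a_{ij}x_j\qquad\forall i,j,\ \ \forall z\in\mathbb Q\cap[-1,1]. \tag{4}
$$

Finite instances can be handled by ordinary linear programming.

**Lemma 3.3.** *For a finite instance with rational data and tolerances, a rational LP can be constructed in polynomial time with the following property. Its feasible $x$ are feasible to $(R)$, and they include every $x$ that is feasible to $(R)$ with budgets $\Gamma_i+3$.*

*Proof.* Let there be $N$ variables. Choose a uniform grid on $[-1,1]$, of size $O(N^2)$, such that $\phi$ varies by at most $1/N$ on each cell. Impose (4) only at grid points, with $\phi(z)$ replaced by a rational number in $[\phi(z)-2/N,\ \phi(z)-1/N]$. Replace $\Gamma_i$ by a rational number in $[\Gamma_i,\Gamma_i+1]$.

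Rounding any $z$ to the grid in the direction of the sign of $x_j$ shows that the new constraints imply (3)–(4). Conversely, a solution of (3)–(4) with budgets $\Gamma_i+3$ satisfies the new constraints after $2\theta_i/N$ is added to each $p_{ij}$. ∎

## 4 Bounds on the probability of constraint violation

The upper bound is the one in [13].

**Proposition 4.1.** *If $\beta(w,\Gamma)\le t$, then $\pi(w,t)\le e^{-\Gamma}$.*

*Proof.* Take an optimal $(\theta,p)$ in Lemma 3.1. If $\theta=0$, then $t\ge\sum_j|w_j|$, and no violation is possible. Otherwise, symmetry and (2) give $Ee^{w_j\eta_j/\theta}\le\cosh(w_j/\theta)\le e^{p_j/\theta}$. Markov's inequality bounds the violation probability by $\exp((\sum_jp_j-t)/\theta)\le e^{-\Gamma}$. ∎

### 4.1 A change of measure

Throughout the rest of this section, $X_1,X_2,\ldots$ are independent random variables with $\sum_j\|X_j\|_\infty<\infty$, and $S\triangleq\sum_jX_j$. For a bounded random variable $Y$, let

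$$
I_Y(t)\triangleq\sup_{\lambda\ge0}\big\{\lambda t-\ln Ee^{\lambda Y}\big\}.
$$

The function $I_Y$ is convex, and the Chernoff bound states that $P(Y>t)\le e^{-I_Y(t)}$.

Fix $t$, and write $A\triangleq\{S>t\}$, $F\triangleq P(A)$ and $I\triangleq I_S(t)$. Suppose that $0<F<1/2$. The ratio $E[1_Ae^{\lambda S}]/Ee^{\lambda S}$ is continuous in $\lambda$, equals $F$ at zero, and tends to one as $\lambda\to\infty$. Choose $\lambda>0$ at which it equals $1/2$.

Replace $X_j$ by $\lambda X_j-\ln Ee^{\lambda X_j}$, and replace $t$ by $\lambda t-\ln Ee^{\lambda S}$. This changes none of $A$, $F$ and $I$, and the bounds on the summands remain summable. After this replacement,

$$
Ee^{X_j}=1\quad\forall j,\qquad Q(A)=\tfrac12,\qquad\text{where }dQ\triangleq e^S\,dP. \tag{5}
$$

Under the probability measure $Q$, the $X_j$ are independent, and the law of $X_j$ is reweighted by $e^{X_j}$. Expectations without a subscript refer to $P$. Define

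$$
H_j\triangleq\operatorname{Var}\big(e^{X_j/2}\big)=1-\big(Ee^{X_j/2}\big)^2 .
$$

**Lemma 4.2.** *Under (5), we have $-\ln2\le t\le I$ and $\sum_jH_j\le2I-t$.*

*Proof.* First, $1/2=E[1_{\{S\le t\}}e^S]\le e^t$. Taking $\lambda=1$ in the definition of $I$ gives $t\le I$. Taking $\lambda=1/2$ gives

$$
I\ge\frac t2-\frac12\sum_j\ln(1-H_j)\ge\frac t2+\frac12\sum_jH_j .\qquad∎
$$

We use the Efron–Stein inequality [6, 15]. It states that a bounded function $f$ of independent variables $X_j$ satisfies

$$
\operatorname{Var}f\le\sum_jE\operatorname{Var}(f\mid X_k,\ k\ne j).
$$

The countable case follows by applying the finite case to $E[f\mid X_1,\ldots,X_n]$, using Jensen's inequality, and letting $n\to\infty$.

The next lemma reduces a lower bound on $F$ to estimates for one summand at a time.

**Lemma 4.3.** *Assume (5). Let $g:\mathbb R\to[0,1]$ be continuous, with $g(y)=0$ for $y\le0$ and $1-g(y)\le e^{-y/2}$ for $y>0$. Suppose that nonnegative functions $m_j$ satisfy*

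$$
\operatorname{Var}_Q\,g(X_j-\tau)\le e^\tau E\big[1_{\{X_j>\tau\}}m_j(X_j)\big]\qquad\forall j,\ \forall\tau\in\mathbb R. \tag{6}
$$

*Then*

$$
F>\frac{e^{-t}}{4(1+\sqrt D)^2},\qquad\text{where }D\triangleq E\Big[\sum_jm_j(X_j)\ \Big|\ A\Big].
$$

*Proof.* Let $f=g(S-t)$ and $S_j=S-X_j$. Apply the Efron–Stein inequality under $Q$, and then apply (6) with $\tau=t-S_j$. On the variables other than $X_j$, the density of $Q$ is $e^{S_j}$. Hence

$$
\operatorname{Var}_Qf\le\sum_jE\big[e^{S_j}e^{t-S_j}1_A\,m_j(X_j)\big]=e^tFD .
$$

The function $h=1_A-f$ satisfies $0\le h\le1_Ae^{(t-S)/2}$, so $E_Qh^2\le e^tF$. Either $h=0$ almost surely or $E_Qh>0$. In both cases $\operatorname{Var}_Qh<e^tF$.

Since $Q(A)=1/2$, the triangle inequality for standard deviations gives

$$
\tfrac12=\sqrt{\operatorname{Var}_Q1_A}\le\sqrt{\operatorname{Var}_Qf}+\sqrt{\operatorname{Var}_Qh}<\sqrt{e^tF}\,\big(\sqrt D+1\big).\qquad∎
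$$

One choice of $g$ gives (6) for every distribution. Let $X_j'$ be an independent copy of $X_j$, and put

$$
g_0(y)\triangleq(1-e^{-y/2})_+,\qquad k_j(x)\triangleq E\big(e^{x/2}-e^{X_j'/2}\big)_+^2 .
$$

**Lemma 4.4.** *Under (5), inequality (6) holds with $g=g_0$ and $m_j=k_j$. Moreover, $Ek_j(X_j)=H_j$.*

*Proof.* For all real $x,x',\tau$,

$$
e^{x+x'}\big(g_0(x-\tau)-g_0(x'-\tau)\big)_+^2\le e^\tau1_{\{x>\tau\}}\big(e^{x/2}-e^{x'/2}\big)_+^2. \tag{7}
$$

Indeed, the left side vanishes unless $x>\max(\tau,x')$. In that case, the difference of the two values of $g_0$ is at most $e^{\tau/2}(e^{-x'/2}-e^{-x/2})$, which gives (7).

Now take expectations in (7) with $x=X_j$ and $x'=X_j'$. Both claims follow from the identity $\operatorname{Var}Y=E(Y-Y')_+^2$, where $Y'$ is an independent copy of $Y$. ∎

### 4.2 The converse bound

**Theorem 4.5. Reverse Chernoff inequality.** *Let the $X_j$ be independent with $\sum_j\|X_j\|_\infty<\infty$. Suppose that each $X_j$ equals its essential supremum with probability at least $q\in(0,1/2]$. If $P(S>t)>0$ and $\Gamma\ge\max\{I_S(t),\,1-q\}$, then*

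$$
P(S>t)>\frac{e^{-\Gamma}}{4\big(1+\sqrt{\Gamma/q}\big)^2}.
$$

*Proof.* The claim is immediate if $F\ge1/2$. Otherwise we may assume (5), since increasing affine maps preserve the hypothesis.

Let $\bar x_j$ be the essential supremum of $X_j$. Then $H_j=Ek_j(X_j)\ge q\,k_j(\bar x_j)$. As $k_j$ is nondecreasing, $k_j(X_j)\le H_j/q$ almost surely. Lemmas 4.2–4.4 now give $t\le\Gamma$ and

$$
F>\frac{e^{-t}}{4(1+s(t))^2},\qquad s(t)\triangleq\sqrt{(2\Gamma-t)/q}. \tag{8}
$$

The logarithmic derivative of the right side with respect to $t$ is $-1+1/(qs(1+s))$. For $t\le\Gamma$,

$$
qs(1+s)\ge\sqrt{q\Gamma}+\Gamma\ge\sqrt{q(1-q)}+1-q\ge1 .
$$

The right side of (8) is therefore nonincreasing on $(-\infty,\Gamma]$. Its value at $\Gamma$ is the stated bound. ∎

**Theorem 4.6. Two-sided guarantee.** *For every $w\in l_1$, every real $t$, and every $\epsilon\in(0,1/2]$,*

$$
\pi(w,t)\le\epsilon/\kappa(\epsilon)\ \Longrightarrow\ \beta\big(w,\ln(1/\epsilon)\big)\le t\ \Longrightarrow\ \pi(w,t)\le\epsilon .
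$$

*Consequently, in the model of Section 2,*

$$
V_{CC}\big((\epsilon_i/\kappa(\epsilon_i))_i\big)\le V_R\big((\epsilon_i)_i\big)\le V_{CC}\big((\epsilon_i)_i\big).
$$

*Proof.* The second implication is Proposition 4.1. For the first, let $\Gamma=\ln(1/\epsilon)>1/2$, and suppose that $\beta(w,\Gamma)>t$. Choose $z$ with $|z_j|\le1$, $\sum_j\phi(z_j)\le\Gamma$ and $\sum_jw_jz_j>t$.

Let the $\eta_j$ be independent uniform signs, which the model allows, and put $X_j=w_j\eta_j$. By (2), for all $\lambda\ge0$,

$$
\ln Ee^{\lambda S}=\sum_j\ln\cosh\lambda w_j\ge\lambda\sum_jw_jz_j-\Gamma\ge\lambda t-\Gamma .
$$

Thus $I_S(t)\le\Gamma$.

Since $t<\sum_j|w_j|$, there is an $n$ with $\sum_{j\le n}|w_j|-\sum_{j>n}|w_j|>t$. Hence $P(S>t)\ge2^{-n}>0$. Theorem 4.5 with $q=1/2$ gives $\pi(w,t)\ge P(S>t)>\epsilon/\kappa(\epsilon)$. The inequalities between optimal values follow row by row. ∎

An equivalent scaling is useful. Suppose that $\epsilon'\triangleq\epsilon\kappa(\epsilon)\le1/2$. Then $\epsilon\le\epsilon'/\kappa(\epsilon')$, because $\kappa$ is decreasing. Theorem 4.6 therefore gives

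$$
\pi(w,t)\le\epsilon\ \Longrightarrow\ \beta\big(w,\ln(1/\epsilon')\big)\le t\ \Longrightarrow\ \pi(w,t)\le\epsilon\kappa(\epsilon). \tag{9}
$$

Let $M(w,\epsilon)\triangleq\inf\{t:\pi(w,t)\le\epsilon\}$ be the safety margin that the chance constraint actually requires. The protection function recovers it asymptotically, uniformly in $w$.

**Corollary 4.7. Asymptotic exactness.** *Let $\epsilon\in(0,1/2]$ satisfy $\epsilon\kappa(\epsilon)\le1/2$, and put*

$$
\alpha(\epsilon)\triangleq\frac{\ln\kappa(\epsilon)}{\ln(1/\epsilon)}=O\Big(\frac{\ln\ln(1/\epsilon)}{\ln(1/\epsilon)}\Big).
$$

*Then, for all $w\in l_1$,*

$$
(1-\alpha(\epsilon))\,\beta\big(w,\ln(1/\epsilon)\big)\le M(w,\epsilon)\le\beta\big(w,\ln(1/\epsilon)\big).
$$

*Proof.* Write $\Gamma=\ln(1/\epsilon)$ and $\alpha=\alpha(\epsilon)$, so that $\ln(1/\epsilon')=(1-\alpha)\Gamma$. Convexity gives $\phi((1-\alpha)z)\le(1-\alpha)\phi(z)$. Together with (9), this yields

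$$
(1-\alpha)\beta(w,\Gamma)\le\beta(w,(1-\alpha)\Gamma)\le M(w,\epsilon).
$$

The other inequality is Proposition 4.1. ∎

### 4.3 Other distributions

Atoms at the endpoints are not essential. For $\rho\ge1$, call a bounded random variable $Y$ *$\rho$-tight* if

$$
e^{-I_Y(\tau)}\le\rho\,P(Y>\tau)\ln\frac e{P(Y>\tau)}\qquad\text{whenever }P(Y>\tau)>0 .
$$

Increasing affine maps preserve this property. A variable with an atom of mass $q$ at its supremum is $(1/q)$-tight.

A variable with a log-concave tail function, such as a uniform or truncated normal variable, is $e$-tight. To check this, let $L=-\ln P(Y>\tau)$. The case $L\le1$ is immediate. If $L>1$, a supporting line to the logarithm of the tail shows that $h(Y-\tau)+L$ is stochastically dominated by a standard exponential variable, for some $h>0$. Taking $\lambda=h(1-1/L)$ gives $e^{-I_Y(\tau)}\le eLe^{-L}$.

If all weighted sums of some variables are tight with a common constant, then so is each variable. The next theorem shows that this necessary condition is sufficient.

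**Theorem 4.8. Tightness passes to sums.** *There is an absolute constant $C$ with the following property. If the $X_j$ are independent and $\rho$-tight, and $\sum_j\|X_j\|_\infty<\infty$, then $S$ is $C\rho^3$-tight.*

*Proof.* We may again assume $0<F<1/2$ and (5). We apply Lemma 4.3 with $g(y)=\min(y_+,1)$. Put $\gamma=1/(4e^9\rho)$. We will construct functions $m_j$ that satisfy (6) and

$$
Ee^{\gamma m_j(X_j)}\le1+49\rho^2H_j. \tag{10}
$$

This suffices. Lemma 4.2 and the Chernoff bound give $\sum_jH_j\le2I+\ln2\le3\ln(1/F)$. By Jensen's inequality and independence,

$$
\gamma D\le\ln E\big[e^{\gamma\sum_jm_j(X_j)}\mid A\big]\le\ln(1/F)+49\rho^2\sum_jH_j\le148\rho^2\ln(1/F).
$$

Lemmas 4.2 and 4.3 then give $e^{-I}\le e^{-t}\le4(1+\sqrt D)^2F\le C\rho^3F\ln(e/F)$.

Fix $j$ and drop it from the notation. Let $G(x)=P(X\ge x)$ and $U(x)=\ln(e/G(x))$. Since $P(G(X)\le y)\le y$ for $y\in[0,1]$, every event $B$ satisfies

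$$
E\big[1_Be^{U(X)/2}\big]\le\sqrt e\int_0^{P(B)}y^{-1/2}\,dy\le4\sqrt{P(B)}. \tag{11}
$$

For $x>s$ we have $G(x)\le P(X>s)$. Tightness therefore gives

$$
e^{-I_X(s)}\le\rho\,E\big[1_{\{X>s\}}U(X)\big]\qquad\text{whenever }P(X>s)>0. \tag{12}
$$

For $\mu\ge0$, put $K_\mu(s)=E_Qe^{(\mu-1)(X-s)}=e^{(1-\mu)s}Ee^{\mu X}$. Then $\inf_{\mu\ge0}K_\mu(s)=e^{s-I_X(s)}$, and Markov's inequality gives

$$
Q(X>s)\le K_\mu(s)\quad(\mu\ge1),\qquad Q(X\le s+1)\le eK_\mu(s)\quad(0\le\mu\le1). \tag{13}
$$

The variance in (6) equals

$$
E_{Q\otimes Q}\big(g(X-\tau)-g(X'-\tau)\big)_+^2. \tag{14}
$$

The integrand is at most $1_{\{X>\tau,\ X'\le\tau+1\}}$. In particular, we may assume that $P(X>\tau)>0$.

**Case 1: $H>1/2$.** By (13), expression (14) is at most

$$
Q(X>\tau)\,Q(X\le\tau+1)\le e^{1+\tau-I_X(\tau)}.
$$

By (12), inequality (6) holds with $m=e\rho U$. Since $\gamma m\le U/2$, inequality (11) gives $Ee^{\gamma m(X)}\le4\le1+6H$. This proves (10).

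**Case 2: $H\le1/2$.** For $0\le\mu\le1$, the Cauchy–Schwarz and Jensen inequalities give

$$
\tfrac12\le\big(Ee^{X/2}\big)^2\le Ee^{\mu X}\,Ee^{(1-\mu)X}\le Ee^{\mu X}.
$$

For $\mu\ge1$ we have $Ee^{\mu X}\ge1$. Combining these bounds with (13), we obtain

$$
I_X(0)\le\ln2,\qquad Q(X>s)\le2e^{s-I_X(s)}\quad(s\ge0). \tag{15}
$$

Split (14) according to whether $X\le8$. The increments of $g$ are at most $2\sqrt e$ times those of $g_0$. By (7), the part with $X\le8$ is at most

$$
4e\cdot e^\tau E\big[1_{\{\tau<X\le8\}}k(X)\big].
$$

For the other part, let $s=\max(\tau,8)$. This part vanishes if $P(X>s)=0$. Otherwise, use $Q(X\le\tau+1)\le\min(1,e^{\tau+1})$, followed by (15) and (12), to bound it by

$$
Q(X>s)\min(1,e^{\tau+1})\le2e^9e^{\tau-I_X(s)}\le2e^9\rho\,e^\tau E\big[1_{\{X>s\}}U(X)\big].
$$

Thus (6) holds with $m(x)=4e\,k(x)$ for $x\le8$ and $m(x)=2e^9\rho\,U(x)$ for $x>8$.

It remains to verify (10). For $x\le8$ we have $k(x)\le e^8$, so $\gamma m(x)\le e^{-8}k(x)\le1$ and $e^{\gamma m(x)}\le1+k(x)$. For $x>8$ we have $\gamma m(x)=U(x)/2$. By (11),

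$$
Ee^{\gamma m(X)}\le1+H+4\sqrt{P(X>8)}. \tag{16}
$$

If $P(X>2)=0$, this proves (10). Otherwise, note that $e^{X/2}$ has mean at most one and variance $H$. Chebyshev's inequality gives $P(X>2)\le H$. Since $y\ln(e/y)\le2\sqrt y$ on $(0,1]$, tightness gives $e^{-I_X(2)}\le2\rho\sqrt H$.

By convexity and (15), $I_X(8)\ge4I_X(2)-3\ln2$. Therefore $P(X>8)\le128\rho^4H^2$. Substitution in (16) proves (10). ∎

This yields a converse for the Bernstein approximation of [13] when the distributions are known and possibly asymmetric.

**Corollary 4.9.** *Let the $\eta_j$ be independent with values in $[-1,1]$, and suppose that all $\eta_j$ and $-\eta_j$ are $\rho$-tight. Let $w\in l_1$, $S=\sum_jw_j\eta_j$ and $\epsilon\in(0,1/2]$. If the Bernstein constraint*

$$
\inf_{\theta>0}\big\{\theta\ln(1/\epsilon)+\theta\ln Ee^{S/\theta}\big\}\le t
$$

*fails, then $P(S>t)\ge c_\rho\,\epsilon/\ln(1/\epsilon)$, where $c_\rho>0$ depends only on $\rho$.*

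*Proof.* Letting $\theta\to0$ shows that $t$ is less than the essential supremum of $S$, so $F=P(S>t)>0$. Taking $\lambda=1/\theta$ shows that $I_S(t)\le\ln(1/\epsilon)$. Theorem 4.8 gives $F\ln(e/F)\ge\epsilon/(C\rho^3)$, which implies the claim. ∎

## 5 Limits on convex approximations and solution algorithms

We return to the model of Section 2 and show that the factor in (9) has the best possible order. Both lower bounds use the single uncertain constraint

$$
\sum_{j=1}^n(-1+\eta_j)x_j\le-2,\qquad x\in[0,1]^n. \tag{17}
$$

Let $\pi(x)$ denote its worst-case violation probability. Part (i) below also follows from the sharp inequalities for symmetric summands in [5].

**Lemma 5.1.** *Let $n\ge3$.*

*(i) If at least $n-1$ coordinates of $x$ equal one, then $\pi(x)\le4\cdot2^{-n}$.*

*(ii) If every coordinate of $x$ is less than one, then $\pi(x)\ge(n+1)2^{-n}$.*

*Proof.* A violation means that $\sum_j(1-\eta_j)x_j<2$. Every term of this sum is nonnegative.

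For (i), keep only $n-1$ terms with $x_j=1$. Write each $\eta_j$ as $|\eta_j|$ times an independent uniform sign, and condition on the magnitudes. Two negative signs make the sum at least two. A single negative sign, at index $k$, gives a violation only if $(1+|\eta_k|)+(1-|\eta_l|)<2$ for every other retained index $l$. Then $|\eta_k|$ is the unique smallest magnitude, so at most one $k$ qualifies. Including the all-positive pattern, at most two of the $2^{n-1}$ patterns give a violation.

For (ii), let the $\eta_j$ be uniform signs. Each of the $n+1$ patterns with at most one negative sign gives a violation. ∎

For $0<\epsilon\le2^{-8}$, take $n=\lceil\log_2(1/\epsilon)\rceil+2$. Then

$$
4\cdot2^{-n}\le\epsilon,\qquad(n+1)2^{-n}>\frac\epsilon8\log_2\frac1\epsilon. \tag{18}
$$

**Theorem 5.2. Convex approximations.** *Let $0<\epsilon\le2^{-8}$, and choose $n$ as above. Every convex subset of $[0,1]^n$ that contains all $x$ with $\pi(x)\le\epsilon$ also contains a point with $\pi(x)>\frac\epsilon8\log_2\frac1\epsilon$.*

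*Proof.* By Lemma 5.1(i) and (18), the set contains the $n$ vectors with one coordinate equal to zero and the others equal to one. Their average has all coordinates equal to $1-1/n$. Apply Lemma 5.1(ii). ∎

The same factor limits methods that do not rely on convexity.

**Theorem 5.3. Hardness of approximation.** *Fix $0<\epsilon\le2^{-8}$. For finite instances with rational data, it is NP-hard to distinguish between the following cases:*

*(a) some $x\in\mathcal X$ has $\pi_i(x)\le\epsilon$ for all $i$;*

*(b) every $x\in\mathcal X$ has $\pi_i(x)>\frac\epsilon8\log_2\frac1\epsilon$ for some $i$.*

*Proof.* We reduce from 3-SAT, using local distributions as in the Sherali–Adams hierarchy [14]. Let $n$ be as in (18).

For each set $T$ of at most $n+1$ Boolean variables and each assignment $\omega\in\{0,1\}^T$, introduce variables $x_{T,\omega},y_{T,\omega}\in[0,1]$. Impose the following constraints, which carry no uncertainty:

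- $x_{T,\omega}+y_{T,\omega}=1$.
- Each $y_T$ is a probability distribution on $\{0,1\}^T$, and $y_{T'}$ is its marginal whenever $T'\subseteq T$.
- $y_{T,\omega}=0$ if $\omega$ falsifies a clause whose variables all lie in $T$.

In addition, for each $T$ and each choice of $n$ distinct assignments of $T$, impose (17) on the corresponding variables $x_{T,\omega}$. Since $n$ is fixed, the instance has polynomial size.

If the formula is satisfiable, let each $y_T$ be the point mass at the restriction of one satisfying assignment. Lemma 5.1(i) and (18) give case (a).

Now suppose that (b) fails. We show that the formula is satisfiable. By (18), there is a point at which every row has violation probability less than $(n+1)2^{-n}$. The rows without uncertainty hold at that point. Let $s(T)$ be the size of the support of $y_T$. Lemma 5.1(ii) gives $s(T)\le n-1$ for all $T$.

Start with $T=\emptyset$. While some Boolean variable $v$ satisfies $s(T\cup\{v\})>s(T)$, add it to $T$. Throughout this process, $\#T\le s(T)-1\le n-2$. When it stops, every assignment in the support of $y_T$ has exactly one supported extension to each further variable. Fix one such assignment $\omega$. Together with its unique extensions, it defines an assignment $\omega^*$ of all variables.

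Let $W$ be the set of variables of a clause. Since $\#(T\cup W)\le n+1$, the assignment $\omega$ has an extension $\omega'$ in the support of $y_{T\cup W}$. For each $v\in W$, the restriction of $\omega'$ to $T\cup\{v\}$ is supported, so it agrees with $\omega^*$. The assignment $\omega'$ satisfies the clause, and hence so does $\omega^*$. ∎

For sufficiently small $\epsilon$, Lemma 3.3 and (9) give a polynomial-size LP that accepts every point with all $\pi_i\le\epsilon$, and accepts only points with all $\pi_i\le e^3\kappa(\epsilon)\epsilon$. Unless P = NP, the best factor attainable in polynomial time is therefore $\Theta(\log(1/\epsilon))$.

## 6 Application to dynamic resource allocation

Consider the infinite-horizon problem in Section 6 of [9], with $m$ resources. In period $s$, the planner chooses activity levels $x^1_j(s)$, carried inventories $x^2_k(s)$ and purchases $x^3_k(s)$. Each lies between zero and a given capacity. The constraint for resource $k$ is

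$$
\sum_j\big(a_{kj}(s)+\hat a_{kj}(s)\eta_{kj}(s)\big)x^1_j(s)+x^2_k(s)-x^2_k(s-1)-x^3_k(s)\le b_k(s),
$$

where $a_{kj}(s)\ge0$. Profit is the discounted revenue $\operatorname{Rev}(x)$, which is linear in $x^1$, less the discounted holding and purchase costs.

Fix $\epsilon\in(0,1/2]$ with $\epsilon\kappa(\epsilon)\le1/2$. Choose positive tolerances $\epsilon_{ks}$ whose sum is at most $\epsilon$, for example $\epsilon_{ks}=\epsilon/(ms(s+1))$.

**Proposition 6.1.** *Under the assumptions of Section 2, every plan feasible to $(R)$ satisfies all resource constraints over the infinite horizon with probability at least $1-\epsilon$. For every plan $x$ feasible to $(CC)$ with the same tolerances, some plan feasible to $(R)$ has profit at least that of $x$ minus $\alpha(\epsilon)\operatorname{Rev}(x)$.*

*Proof.* The first claim follows from Proposition 4.1 and the union bound.

For the second, differentiation shows that $\epsilon\kappa(\epsilon)$ and $\alpha(\epsilon)$ are increasing on $(0,1/2]$. Corollary 4.7 thus applies to every row, with $\alpha(\epsilon_{ks})\le\alpha(\epsilon)$. Multiply all activity levels in $x$ by $1-\alpha(\epsilon)$, and leave the other decisions unchanged. No nominal slack decreases. By homogeneity and Corollary 4.7, each new protection function is at most the corresponding original margin $M(w,\epsilon_{ks})$, which is at most the original slack. The new plan is therefore feasible to $(R)$, and it loses $\alpha(\epsilon)\operatorname{Rev}(x)$ in profit. ∎

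The fraction of revenue lost tends to zero with $\epsilon$, uniformly in the numbers of activities and resources.

## 7 Conclusions

For independent, symmetric and bounded coefficients, the entropy robust counterpart approximates each chance constraint within a factor $O(\log(1/\epsilon))$ in violation probability, in finite and countably infinite dimension. This order is optimal among convex approximations and, unless P = NP, among polynomial-time algorithms. For other independent bounded coefficients, logarithmic tightness of the Chernoff bound can be checked one coefficient at a time.

The results compare formulations with prescribed tolerances for individual rows. They do not optimize the division of a joint tolerance among the rows. The best constant in front of the logarithm also remains open.
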